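\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}

\begin{document}
\title{Robust cloud pricing with a cap on committed spend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bergemann and Deb (2025) show that a committed spend mechanism is robustly optimal for a seller of cloud computing services who knows only the mean of a buyer's total demand. We ask what the seller can guarantee when there is a cap on the spend to which the buyer can be committed. We solve this problem for every cap, any number of services, and all smooth, strictly concave utilities that satisfy the Inada conditions. One explicit tariff, made up of a fee, the cost of service and a bounded markup, is robustly optimal among all sequential mechanisms. The guarantee first rises one for one with the cap, then rises strictly concavely, and is constant once the cap equals the uncapped guarantee. Below that level, no menu of committed spend contracts is robustly optimal. In the strictly concave range, no finite set of demand distributions holds the seller to her guarantee, and our proof uses a continuum of distributions generated by a renewal equation. It matters that only the total is known. With square-root utility, known and unequal means for the individual services, and an intermediate cap, two tariffs guarantee strictly more than any one.

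\medskip\noindent\textsc{Keywords:} Sequential Screening, Robust Mechanism Design, Limited Liability, Cloud Computing, Committed Spend.

\medskip\noindent\textsc{JEL Classification:} D42, D82, D86.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Results}

A customer who signs a cloud computing contract often promises a minimum payment, which is due even if he turns out to need nothing. Bergemann and Deb (2025) give a foundation for such contracts. Their buyer privately knows the joint distribution of his future demand for several services, and their seller knows only the mean of total demand. The best profit guarantee, which we call $\pi^{\star}$, is attained by a contract with a minimum spend and additional usage priced at cost.

That result assumes that any promise can be collected. But a young firm whose product fails may be unable to pay, and a court or regulator may limit termination charges. How much of the guarantee is due to the commitment, and what should the seller offer when only part of it can be enforced?

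\medskip

We add one constraint to the model: after learning his demand, the buyer can always settle for a bill of at most $L$. We call $L$ the \emph{cap}.

The cap creates a reason to screen on the demand distribution. A seller who cannot collect enough through the commitment must charge a markup on usage. A markup is hardest to impose on a buyer who is sure of his demand, because he places no value on flexibility and his participation constraint binds first. It is natural to offer him a rigid contract and to sell flexibility to the others at a higher markup. Indeed, for intermediate caps we show that such a menu beats the best single tariff against \emph{any finite set} of demand distributions.

\medskip

Our main result (Theorem~\ref{thm:main}) is that screening nonetheless adds nothing to the guarantee. For every cap, a single tariff is robustly optimal. We give the tariff and the guarantee $G(L)$ explicitly, up to one scalar parameter. There is a threshold $L_0\in(0,\pi^{\star})$ that, with $\pi^{\star}$, separates three regimes.
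\begin{enumerate}
\item For $L\le L_0$, each dollar of commitment raises the guarantee by a dollar and leaves the markup unchanged.
\item For $L_0<L<\pi^{\star}$, the seller lowers the markup in exchange for a larger commitment, and $G$ is strictly concave.
\item For $L\geq\pi^{\star}$, the markup is zero and $G(L)=\pi^{\star}$.
\end{enumerate}
Whenever $L<\pi^{\star}$, no committed spend contract is robustly optimal, and neither is any menu of them. Modest commitments can go a long way. With identical services and square-root utility, one eighth of the commitment in the Bergemann--Deb contract secures at least $75\%$ of its guarantee, and one quarter secures more than $91\%$.

\medskip

The difficulty lies in the second regime, where there is no worst-case distribution to which the seller's problem can be reduced. We construct a path of distributions along which the first-stage incentive constraints add up to a tight bound. The path starts from certain demand. Existing mass drifts upward, and new mass enters at the bottom at the rate that keeps mean total demand fixed. That rate solves a renewal equation.

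One entry rate can hold one mean fixed, but it need not hold several. Theorem~\ref{thm:vector} shows that this limitation is real. Suppose utility is the square root, the seller knows the mean of each service, and these means are not all equal. Then, throughout an intermediate range of caps, a menu of two tariffs guarantees strictly more than every mechanism that ignores the buyer's distribution.

\subsection{Related Literature}

Two endpoints of our problem are known. Without a cap, it is the problem of Bergemann and Deb (2025). With a zero cap and one service, it reduces to the static problem of Carrasco, Farinha Luz, Monteiro and Moreira (2019), who show that the robust mechanism makes profit affine in the type wherever there is trade. We take that idea from them. For one service, our tariff in the first regime is their mechanism plus a fee. Carrasco et al.\ (2018), Carroll (2017) and Che and Zhong (2025) study related static problems with linear utility. To our knowledge, the intermediate regime, in which both the cap and first-stage participation bind, has not been solved before.

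\medskip

Sequential screening goes back to Courty and Li (2000). Kr\"ahmer and Strausz (2015) and Bergemann, Castro and Weintraub (2020) add ex post participation constraints and give conditions under which the optimal contract is static. Bergemann and Wang (2025) study committed spend contracts and discuss the regulatory interest in them. The sellers in these papers have a prior over the buyer's first-stage information.

Hinnosaar and Kawai (2020) study robust refund policies with binary values. Closer to us, Sanguanmoo (2027) considers a buyer with unit demand whose private belief has a known mean. His seller also knows the aggregate distribution of values and faces no cap. He shows that a single option is robustly optimal under conditions on cost and skewness, and that two options can do better otherwise. His proof, like ours, uses a continuum of beliefs with a common mean, although the constructions differ. Our seller knows one moment and sells many units of several goods, and our main theorem needs no shape restriction beyond concavity and the Inada conditions.

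\medskip

We borrow two technical devices. Indexing types by an exponential random variable, so that a virtual value is a value minus its derivative, is familiar from Brooks and Du (2021). The renewal equation is the classical one of population dynamics (Feller, 1941). Our contribution on this front is to use its solution to weight incentive constraints.

\section{Model}\label{sec:model}

A seller offers $K\geq1$ services. A buyer of type $\theta\in\Theta=[0,1]^K$ who consumes $q\in\R_+^K$ and pays $t$ obtains $\sum_i\theta_iu_i(q_i)-t$, and the seller obtains $t-\sum_ic_iq_i$, where $c_i>0$. Each $u_i$ is continuous, strictly increasing and strictly concave, with $u_i(0)=0$. It is continuously differentiable on $(0,\infty)$, with $u_i'(0+)=\infty$ and $u_i'(\infty)=0$. Bergemann and Deb (2025) consider identical services, $u_i=u$ and $c_i=c$.

When contracting, the buyer privately knows the distribution $F$ of $\theta$. The seller knows only that it belongs to
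\[
\mF=\Big\{F\in\Delta(\Theta)\;\Big|\;\E_F\Big[\sum\nolimits_i\theta_i\Big]=\lambda\Big\},\qquad\lambda\in(0,K).
\]
The buyer reports $F$, then learns $\theta$ and reports it. A mechanism specifies quantities $Q(F,\theta)$ and a transfer $T(F,\theta)$, both Borel in $\theta$. Write
\[
X_i(F,\theta)=u_i(Q_i(F,\theta)),\qquad v(F,\theta)=\theta\cdot X(F,\theta)-T(F,\theta).
\]
Let $\mM_L$ be the set of mechanisms such that, for all $F,F'\in\mF$ and $\theta,\theta'\in\Theta$,
\begin{align}
\E_F[v(F,\theta)]&\geq\E_F[v(F',\theta)],\tag{IC1}\\
v(F,\theta')&\geq v(F,\theta)+(\theta'-\theta)\cdot X(F,\theta),\tag{IC2}\\
\E_F[v(F,\theta)]&\geq0,\tag{IR}\\
v(F,\theta)&\geq-L.\tag{Cap}
\end{align}
The first two constraints require truthful reporting at the two stages, and the third is participation. Only the last is new.

By (IC2), $v(F,\cdot)$ is nondecreasing, hence bounded, and $-v(F,0)=\min_\theta T(F,\theta)$. So (Cap) says exactly that the minimum spend of every contract is at most $L\geq0$. One can also read $L$ as a termination fee that the buyer may pay in order to walk away.

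The seller's expected profit from $F$ is $\Pi(F)=\E_F[T(F,\theta)-\sum_ic_iQ_i(F,\theta)]$. Her problem is
\begin{equation}\label{eq:problem}
G(L)=\sup_{(Q,T)\in\mM_L}\;\inf_{F\in\mF}\Pi(F).
\end{equation}
We call the infimum the mechanism's \emph{guarantee}, and a mechanism that attains $G(L)$ \emph{robustly optimal}. Randomization does not help. As Bergemann and Deb observe, certainty equivalents lower cost and leave $v$ unchanged, so they also preserve (Cap).

\medskip

A \emph{tariff} assigns a price to each bundle and lets the buyer choose after he learns $\theta$. A single tariff defines a mechanism that ignores the report $F$. Any finite menu of tariffs satisfies (IC1) and (IC2) when the buyer chooses optimally. A \emph{committed spend contract} requires $\sum_iq_i\geq\underline q$ and charges $\underline t+\bar p\,(\sum_iq_i-\underline q)$, for constants $\underline q,\underline t\geq0$ and $\bar p>0$.

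It is convenient to measure service $i$ by $x_i=u_i(q_i)$, at cost $C_i(x_i)=c_iu_i^{-1}(x_i)$. The marginal cost $C_i'$ increases continuously and strictly from $0$ to $\infty$. Let $\bar x_i$ solve $C_i'(\bar x_i)=1$, so that it is the efficient level for the highest type. For $x\geq0$, define
\[
m_i(x)=C_i'(\min\{x,\bar x_i\}),\qquad D_i(x)=\int_0^xm_i(y)\,dy.
\]
Thus $D_i=C_i$ on $[0,\bar x_i]$, and $D_i$ continues with slope one, below $C_i$, thereafter. Put $m=\sum_im_i$, $D=\sum_iD_i$ and $\bar x=\max_i\bar x_i$. The function $m$ increases strictly from $0$ to $K$ on $[0,\bar x]$.

Throughout, $Z$ and $Z'$ are independent exponential random variables with mean one. We use two standard identities, the first for Lipschitz $C^1$ functions and the second for bounded functions:
\begin{equation}\label{eq:exp}
\E[\xi(Z)]-\xi(0)=\E[\xi'(Z)],\qquad\E[Z\xi(Z)]=\E[\xi(Z+Z')].
\end{equation}

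\section{The optimality of a single tariff}\label{sec:result}

For $b\geq0$, let $p_i(x)=\E[m_i(x+bZ)]$. The \emph{markup tariff} with fee $f$ and parameter $b$ is
\begin{equation}\label{eq:tariff}
\tau_{f,b}(q)=f+\sum_{i=1}^Kc_iq_i+b\sum_{i=1}^K\big[p_i(u_i(q_i))-p_i(0)\big].
\end{equation}
In words, the buyer pays a fee, the cost of what he uses, and a markup of at most $b$ on each service. To select $b$, define
\[
\Phi(x,b)=\lambda(x+b)-\E[D(x+bZ)],\qquad\phi(b)=\Phi(0,b),\qquad\psi(b)=\max_{x\geq0}\Phi(x,b).
\]
We will see that the markup guarantees $\phi(b)$, and that every buyer accepts a fee of up to $\psi(b)-\phi(b)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] The derivative $\phi'$ is continuous and strictly decreasing, with a unique zero $b_0>0$.
\item[(ii)] For $b\in[0,b_0]$, $\Phi(\cdot,b)$ has a unique maximizer $x(b)\in(0,\bar x)$, and $\E[m(x(b)+bZ)]=\lambda$. On $[0,b_0]$, $\psi$ is concave and $C^1$, with $\psi'(0)=0$ and $\psi'(b)<0$ for $b>0$.
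\item[(iii)] On $[0,b_0]$, $\psi-\phi$ has a strictly negative derivative. It falls from $\pi^{\star}:=\psi(0)$ to a number $L_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi'(b)=\lambda-\E[Zm(bZ)]$, which decreases continuously and strictly from $\lambda$ toward $\lambda-K<0$. This gives (i).

For $0<b\leq b_0$, \eqref{eq:exp} gives $\E[m(bZ)]<\E[m(bZ+bZ')]=\lambda-\phi'(b)\leq\lambda$. The inequality $\E[m(bZ)]<\lambda$ also holds at $b=0$. Hence $\Phi_x=\lambda-\E[m(x+bZ)]$ is positive at $0$, strictly decreasing on $[0,\bar x]$, and negative from $\bar x$ on. Its zero $x(b)$ is therefore unique and continuous in $b$. The function $\psi$ is concave because $\Phi$ is jointly concave. By the envelope theorem,
\[
\psi'(b)=\lambda-\E[Zm(x(b)+bZ)]=\E[m(x(b)+bZ)]-\E[m(x(b)+bZ+bZ')],
\]
which gives (ii). Part (iii) follows from (i) and (ii), with $\phi(0)=0$, and $L_0>0$ because $x(b_0)>0$.
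\end{proof}

For identical services, $\pi^{\star}=\max_q\{\lambda u(q)-cKq\}$, which is the Bergemann--Deb guarantee. Define
\[
b(L)=\begin{cases}b_0&\text{if }L\leq L_0,\\ \text{the solution in }(0,b_0)\text{ of }\psi(b)-\phi(b)=L&\text{if }L_0<L<\pi^{\star},\\ 0&\text{if }L\geq\pi^{\star}.\end{cases}
\]

\begin{theorem}\label{thm:main}
For every $K\geq1$, $\lambda\in(0,K)$ and $L\geq0$, the markup tariff with fee $\min\{L,\pi^{\star}\}$ and parameter $b(L)$ is robustly optimal, and
\[
G(L)=\min\{L,\pi^{\star}\}+\phi(b(L))=\max_{b\geq0}\;\min\{L+\phi(b),\,\psi(b)\}.
\]
\end{theorem}

The supremum in \eqref{eq:problem} is over all sequential mechanisms. The theorem therefore says that, whatever the cap, the seller's guarantee is not raised by asking for the buyer's distribution or by making the price of one service depend on the use of another.

The marginal price of $q_i$ is $c_ip_i(x_i)/m_i(x_i)$ for $0<x_i\leq\bar x_i$. When $L<\pi^{\star}$, it exceeds cost until usage reaches the efficient level of the highest type. If $m_i$ is log-concave, as it is for $u_i(q)=q^\sigma$ with $0<\sigma<1$, this price falls with usage, so the tariff gives volume discounts.

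The next result describes what a dollar of commitment is worth.

\begin{proposition}\label{prop:value}
The function $G$ is continuously differentiable. It equals $G(0)+L$ on $[0,L_0]$ and $\pi^{\star}$ on $[\pi^{\star},\infty)$. On $[L_0,\pi^{\star}]$ it is strictly increasing and strictly concave, with
\begin{equation}\label{eq:slope}
G'(L)=\frac{\psi'(b)}{\psi'(b)-\phi'(b)},\qquad b=b(L).
\end{equation}
\end{proposition}

Thus $\pi^{\star}$ is exactly the commitment needed for the full guarantee. The Bergemann--Deb contract asks for more, namely $\pi^{\star}+c\underline q$.

To illustrate, take identical services with $u(q)=\sqrt q$. Then $\pi^{\star}=\lambda^2/(4Kc)$, and the Bergemann--Deb commitment is $2\pi^{\star}$. Put $b=\zeta\lambda/(2Kc)$ with $\zeta\in[0,1]$. Since $D(x)\leq Kcx^2$, we have $\phi(b)\geq2\zeta(1-\zeta)\pi^{\star}$ and $\psi(b)\geq(1-\zeta^2)\pi^{\star}$. Writing $\ell=L/\pi^{\star}\le 1$ and taking $\zeta=\min\{1/2,1-\sqrt\ell\}$ gives
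\[
\frac{G(L)}{\pi^{\star}}\geq\begin{cases}\frac12+\ell&\text{if }\ell\leq\frac14,\\[2pt] 2\sqrt\ell-\ell&\text{if }\frac14\leq\ell\leq1.\end{cases}
\]
The figures in the introduction correspond to $\ell=1/4$ and $\ell=1/2$.

\medskip

Without a cap there are many robustly optimal mechanisms. A binding cap restricts them considerably.

\begin{proposition}\label{prop:unique}
Let $L<\pi^{\star}$.
\begin{enumerate}
\item[(i)] No mechanism that assigns a committed spend contract to every report is robustly optimal.
\item[(ii)] If $K=1$, the tariff of Theorem~\ref{thm:main} defines the only robustly optimal mechanism that ignores the report.
\end{enumerate}
\end{proposition}

The last result of this section explains why the usual method, which is to exhibit a worst-case distribution, cannot prove Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:finite}
If $L\leq L_0$ or $L\geq\pi^{\star}$, there is one $F\in\mF$ from which no mechanism in $\mM_L$ earns more than $G(L)$. If $L_0<L<\pi^{\star}$, then for every finite set $\mF_0\subset\mF$ there is a mechanism in $\mM_L$, with two contracts, that earns strictly more than $G(L)$ from every $F\in\mF_0$.
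\end{proposition}

\section{The Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first show that the tariff delivers the stated guarantee. We then bound the profit of an arbitrary mechanism along a path of distributions, and construct a path on which the bound is tight. The propositions are proved at the end of the section.

\begin{lemma}\label{lem:tariff}
Under $\tau_{f,b}$, type $\theta$ has a unique optimal bundle, given by $x_i\in[0,\bar x_i]$ and $p_i(x_i)=\max\{\theta_i,p_i(0)\}$. The seller's profit from this type is
\[
f+b\sum\nolimits_i\max\{\theta_i-p_i(0),0\}.
\]
For every $F\in\mF$, expected profit is at least $f+\phi(b)$, and the buyer's expected utility is at least $\psi(b)-\phi(b)-f$.
\end{lemma}

\begin{proof}
Let $P_i(x)=\E[D_i(x+bZ)]$. Then $P_i'=p_i$ and, by \eqref{eq:exp}, $P_i=D_i+bp_i$. The function $p_i$ is continuous, strictly increasing on $[0,\bar x_i]$, and equal to one thereafter.

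The charge for $x_i\leq\bar x_i$ is thus $P_i(x_i)-P_i(0)$. Beyond $\bar x_i$, the marginal charge is $C_i'>1$. This gives the buyer's choice, and the profit follows from \eqref{eq:tariff}. Since $b\sum_ip_i(0)=\E[D(bZ)]$, expected profit is at least $f+b\lambda-\E[D(bZ)]=f+\phi(b)$.

For any $x\geq0$, the buyer can choose $x_i=\min\{x,\bar x_i\}$. Because $P_i'=1\geq\theta_i$ beyond $\bar x_i$, this yields at least $\sum_i[\theta_ix-P_i(x)+P_i(0)]-f$. The expectation of this expression is $\Phi(x,b)-\phi(b)-f$. Maximizing over $x$ completes the proof.
\end{proof}

So $\tau_{f,b}$ belongs to $\mM_L$ whenever $f\leq\min\{L,\psi(b)-\phi(b)\}$. It follows that
\begin{equation}\label{eq:lower}
G(L)\geq\min\{L+\phi(b),\psi(b)\}\qquad\text{for all }b\geq0.
\end{equation}
At $b=b(L)$, the right side is $\min\{L,\pi^{\star}\}+\phi(b(L))$, and the tariff in the theorem guarantees this amount. It remains to show that no mechanism guarantees more.

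\medskip

Fix $b\in(0,b_0]$. We index a curve of types by an \emph{age} $a\geq0$:
\[
\vartheta_i(a)=p_i(ba)=e^a\int_a^\infty e^{-z}m_i(bz)\,dz.
\]
Under the markup tariff, type $\vartheta(a)$ buys $x_i=\min\{ba,\bar x_i\}$. The curve is $C^1$ and nondecreasing, equals $(1,\dots,1)$ for $a\geq\bar x/b$, and satisfies
\begin{equation}\label{eq:ode}
\dot\vartheta_i(a)=\vartheta_i(a)-m_i(ba)\in[0,1].
\end{equation}
Define the bounded continuous functions
\[
h(a)=\sum\nolimits_i\vartheta_i(a)-\lambda,\qquad s(a)=ba\,m(ba)-D(ba),
\]
and let $a^{\star}=x(b)/b$. By Lemma~\ref{lem:basic}, $h(0)<0=h(a^{\star})$. The formulas for $\phi'$ and $\psi'$ in the proof of that lemma, together with \eqref{eq:exp}, give
\begin{equation}\label{eq:moments}
\begin{aligned}
\E[h(Z)]&=-\phi'(b),&\qquad\E[s(Z)]&=\phi(b)-b\phi'(b),\\
\E[h(a^{\star}+Z)]&=-\psi'(b),&\E[s(a^{\star}+Z)]&=\psi(b)-b\psi'(b).
\end{aligned}
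\end{equation}

For $z\geq0$, the strictly concave function $y\mapsto m_i(z)y-C_i(y)$ has its unique maximum at $y=\min\{z,\bar x_i\}$, where its value is $zm_i(z)-D_i(z)$. Take any mechanism and any report $F$, and evaluate $X$, $T$ and $v$ at $(F,\vartheta(a))$. Then
\[
\Delta(F,a):=s(a)-\sum\nolimits_i\big[m_i(ba)X_i-C_i(X_i)\big]\geq0,
\]
with equality if and only if $X_i=\min\{ba,\bar x_i\}$ for all $i$. By \eqref{eq:ode}, the seller's profit from this type is
\begin{equation}\label{eq:profit}
T-\sum\nolimits_iC_i(X_i)=s(a)-\Delta(F,a)+\dot\vartheta(a)\cdot X-v.
\end{equation}

A \emph{population} is a family $(N_t)_{t\geq0}$ of finite nonzero measures on ages such that, for all $t\geq0$, $\varepsilon>0$ and Borel $\xi\geq0$,
\begin{equation}\label{eq:pop}
\int h\,dN_t=0,\qquad\int\xi(a)\,dN_{t+\varepsilon}(a)\geq\int\xi(a+\varepsilon)\,dN_t(a).
\end{equation}
In words, everyone ages, new members may be added, and mean total demand stays at $\lambda$. Let $|N_t|$ be the total mass, and let $F_t$ be the distribution of $\vartheta(a)$ when $a$ is drawn from $N_t/|N_t|$. Then $F_t\in\mF$.

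\begin{lemma}\label{lem:path}
Let $(N_t)$ be a population, and suppose that a mechanism in $\mM_L$ satisfies $\Pi(F_t)\geq g\in\R$ for all $t$. Then
\[
M(t):=\int\big[v(F_t,\vartheta(a))+L\big]\,dN_t(a)
\]
is nondecreasing. At every $t$ at which it is differentiable,
\begin{equation}\label{eq:rho}
0\leq\int\Delta(F_t,a)\,dN_t(a)\leq\rho(t):=M'(t)-M(t)+\int(s+L-g)\,dN_t.
\end{equation}
\end{lemma}

\begin{proof}
For $\varepsilon>0$,
\begin{align*}
M(t+\varepsilon)&\geq\int\big[v(F_t,\vartheta(a))+L\big]\,dN_{t+\varepsilon}(a)\\
&\geq\int\big[v(F_t,\vartheta(a+\varepsilon))+L\big]\,dN_t(a)\\
&\geq M(t)+\int\big[\vartheta(a+\varepsilon)-\vartheta(a)\big]\cdot X(F_t,\vartheta(a))\,dN_t(a).
\end{align*}
The first inequality is (IC1): a buyer with distribution $F_{t+\varepsilon}$ does not gain by reporting $F_t$. The second is \eqref{eq:pop}, which applies because (Cap) makes the integrand nonnegative. The third is (IC2).

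The last integrand is nonnegative, so $M$ is nondecreasing. Where $M$ is differentiable, Fatou's lemma gives
\[
\int\dot\vartheta(a)\cdot X(F_t,\vartheta(a))\,dN_t(a)\leq M'(t).
\]
Integrating \eqref{eq:profit} against $N_t$ now yields
\[
g|N_t|\leq\int s\,dN_t-\int\Delta(F_t,a)\,dN_t(a)+M'(t)-M(t)+L|N_t|,
\]
which is \eqref{eq:rho}.
\end{proof}

The lemma assumes no regularity of the mechanism in the report $F$, because monotonicity of $M$ supplies all that we need. We will use the fact that every nondecreasing $M$ satisfies
\begin{equation}\label{eq:mono}
\int_0^{n}e^{-t}\big[M'(t)-M(t)\big]\,dt\leq e^{-n}M(n)-M(0).
\end{equation}
This is an equality for the absolutely continuous part $M(0)+\int_0^tM'$. The remainder is nonnegative, vanishes at zero, and has zero derivative almost everywhere, so it can only add slack.

Next we construct the population. It starts as a unit mass at age $a^{\star}$, and new members enter at age zero at a rate $B(t)$.

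\begin{lemma}\label{lem:renewal}
Let $0<b<b_0$. There is a continuous function $B>0$ such that the measures defined by
\[
\int\xi\,dN_t=\xi(a^{\star}+t)+\int_0^t\xi(t-y)B(y)\,dy
\]
form a population. Moreover, $\beta:=\int_0^\infty e^{-t}B(t)\,dt$ is finite and equals $-\psi'(b)/\phi'(b)$.
\end{lemma}

\begin{proof}
Let $k(t)=h'(t)/|h(0)|$ and $w(t)=k(a^{\star}+t)$. Both are bounded, continuous and nonnegative. By \eqref{eq:ode}, $h'(a)>0$ for $a<\bar x/b$, so $k(0)>0$ and $w(0)>0$.

Set $B=w+k*w+k*k*w+\cdots$, where $*$ is convolution on $\R_+$. The term with $n$ factors of $k$ is at most $\|k\|_\infty^{n+1}t^n/n!$. The series therefore converges locally uniformly to a continuous nonnegative solution of the renewal equation
\begin{equation}\label{eq:renewal}
B=w+k*B.
\end{equation}
We have $B(0)=w(0)>0$. At a first zero of $B$, the right side of \eqref{eq:renewal} would be positive, so $B>0$ everywhere.

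The second condition in \eqref{eq:pop} holds because $B\geq0$. For the first, $\int h\,dN_0=h(a^{\star})=0$, and \eqref{eq:renewal} gives
\[
\frac{d}{dt}\int h\,dN_t=h'(a^{\star}+t)+h(0)B(t)+(h'*B)(t)=0.
\]

Finally, \eqref{eq:exp} and \eqref{eq:moments} give
\[
\int_0^\infty e^{-t}k(t)\,dt=1-\frac{\phi'(b)}{|h(0)|}<1,\qquad\int_0^\infty e^{-t}w(t)\,dt=\frac{-\psi'(b)}{|h(0)|}.
\]
Integrating the series for $B$ term by term yields a geometric series with sum $-\psi'(b)/\phi'(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a mechanism in $\mM_L$ whose guarantee is $g>-\infty$.

\medskip\noindent\emph{Case 1: $L\geq\pi^{\star}$.} Let $F$ be the point mass at $\theta_i=m_i(x(0))$, which belongs to $\mF$. By (IR), $\Pi(F)$ is at most the efficient surplus, which is $x(0)m(x(0))-D(x(0))=\pi^{\star}$.

\medskip\noindent\emph{Case 2: $L\leq L_0$.} Take $b=b_0$ and $dN_t(a)=e^{t-a}\,da$. This is a population, since $\E[h(Z)]=-\phi'(b_0)=0$. The distribution $F_t$ does not depend on $t$, so $M(t)=e^tM(0)$ and $M'=M$. By \eqref{eq:rho} and \eqref{eq:moments},
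\begin{equation}\label{eq:case2}
0\leq\E[\Delta(F_0,Z)]\leq L+\phi(b_0)-g.
\end{equation}

\medskip\noindent\emph{Case 3: $L_0<L<\pi^{\star}$.} Take $b=b(L)$ and the population of Lemma~\ref{lem:renewal}. By Fubini's theorem, every bounded Borel $\xi$ satisfies
\begin{equation}\label{eq:fubini}
\int_0^\infty e^{-t}\Big(\int\xi\,dN_t\Big)dt=\E[\xi(a^{\star}+Z)]+\beta\,\E[\xi(Z)].
\end{equation}

By (IR), $M(0)\geq L$. The buyer's expected utility is surplus minus profit, so it is at most $\bar S-g$, where $\bar S$ is the efficient surplus of type $(1,\dots,1)$. Hence $0\leq M(t)\leq(\bar S-g+L)|N_t|$. Taking $\xi=1$ in \eqref{eq:fubini} shows that $e^{-t}|N_t|$ is integrable, so $e^{-n}M(n)\to0$ along some sequence $n\to\infty$.

Multiply \eqref{eq:rho} by $e^{-t}$, integrate over $[0,n]$, apply \eqref{eq:mono}, and pass to the limit along this sequence. Using \eqref{eq:fubini} and \eqref{eq:moments}, with $\phi$, $\psi$ and their derivatives evaluated at $b$, we obtain
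\begin{align}
0\leq\int_0^\infty e^{-t}\rho(t)\,dt&\leq-L+(1+\beta)(L-g)+(\psi-b\psi')+\beta(\phi-b\phi')\notag\\
&=\psi+\beta(L+\phi)-(1+\beta)g\notag\\
&=(1+\beta)(L+\phi-g).\label{eq:case3}
\end{align}
The two equalities use $\psi'+\beta\phi'=0$ and $\psi=L+\phi$, respectively.

\medskip

In every case, $g\leq\min\{L,\pi^{\star}\}+\phi(b(L))$. Together with \eqref{eq:lower}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
The formulas on the two outer intervals are immediate from the theorem. On $[L_0,\pi^{\star}]$, we have $G(L)=\psi(b(L))$, and Lemma~\ref{lem:basic}(iii) gives $b'(L)=1/(\psi'-\phi')<0$. This yields \eqref{eq:slope}. As $b$ rises from $0$ to $b_0$, $|\psi'|$ rises from zero and $\phi'$ falls strictly to zero. So $G'=|\psi'|/(|\psi'|+\phi')$ falls continuously and strictly from $1$ at $L_0$ to $0$ at $\pi^{\star}$.
\end{proof}

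\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Take a robustly optimal mechanism and let $b=b(L)>0$. We claim that, for some report $F$,
\begin{equation}\label{eq:agree}
X_i(F,\vartheta(a))=\min\{ba,\bar x_i\}\quad\text{for all $i$ and almost every }a\geq0.
\end{equation}
If $L\leq L_0$, this follows from \eqref{eq:case2}. Otherwise, \eqref{eq:case3} gives $\rho=0$ almost everywhere. Choose $t>\bar x/b$ with $\rho(t)=0$. The measure $N_t$ has a positive density on $(0,t)$, so \eqref{eq:rho} gives $\Delta(F_t,a)=0$ for almost every $a<t$. Since $\Delta(F_t,\cdot)$ is constant on $[\bar x/b,\infty)$, the claim holds with $F=F_t$.

For (i), suppose that this report receives a committed spend contract. By \eqref{eq:agree}, arbitrarily small bundles are consumed, so $\underline q=0$. Also by \eqref{eq:agree}, type $(1,\dots,1)$ consumes efficiently, so $\bar p=c_i$ for every $i$. Then $\Pi(F)=\underline t\leq L<L+\phi(b)=G(L)$, a contradiction.

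For (ii), the allocation is nondecreasing in $\theta$ by (IC2). By \eqref{eq:agree}, it agrees with the tariff's continuous allocation at $\theta=1$ and on a dense subset of $[p_1(0),1]$. It therefore agrees with it on $(p_1(0),1]$ and is zero on $[0,p_1(0)]$. By the envelope theorem, the two transfer rules differ by a constant. The constant is zero because the guarantees are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Cases 1 and 2 above each use the profit from only one distribution, which proves the first assertion.

Now let $L_0<L<\pi^{\star}$. Put $b=b(L)$, $x^{\star}=x(b)$, $\theta^{\star}_i=p_i(x^{\star})$ and $y_i(\varepsilon)=\min\{x^{\star}+\varepsilon,\bar x_i\}$. Under $\tau_{L,b}$, type $\theta^{\star}$ buys $y(0)$, obtains utility $\psi(b)-\phi(b)-L=0$, and yields profit $G(L)$. For small $\varepsilon>0$, offer two contracts. One is the tariff $\tau_{L,b+\varepsilon}$. The other is an \emph{option} under which the buyer either pays $\theta^{\star}\cdot y(\varepsilon)$ for the bundle $y(\varepsilon)$ or pays $L$ for nothing.

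Both contracts respect the cap. For small $\varepsilon$, each $i$ has either $y_i(\varepsilon)=x^{\star}+\varepsilon$ or $\theta_i^{\star}=1$. Hence
\[
(\theta-\theta^{\star})\cdot y(\varepsilon)\geq(x^{\star}+\varepsilon)\Big(\sum\nolimits_i\theta_i-\lambda\Big),
\]
so the option ensures (IR) for every $F\in\mF$.

By Lemma~\ref{lem:tariff}, the tariff earns at least $L+\phi(b+\varepsilon)>G(L)$ from any $F$ that selects it. From the point mass at $\theta^{\star}$, the option earns $\theta^{\star}\cdot y(\varepsilon)-\sum_iC_i(y_i(\varepsilon))$. This too exceeds $G(L)$ for small $\varepsilon$, because $\theta_i^{\star}>C_i'(x^{\star})$ whenever $x^{\star}<\bar x_i$, and there is such an $i$.

It remains to show that every other $F\in\mF_0$ selects the tariff. At $\varepsilon=0$, both choices in the option are available under the tariff at the same prices. Optimal bundles under the tariff are unique, so $F$ strictly prefers the tariff unless almost every type buys $0$ or $y(0)$. Only $\theta^{\star}$ buys $y(0)$, and types that buy $0$ have $\sum_i\theta_i\leq\sum_ip_i(0)<\lambda$. The only such $F\in\mF$ is the point mass at $\theta^{\star}$. As $\mF_0$ is finite, the strict preferences persist for small $\varepsilon$.
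\end{proof}

\section{Known means for individual services}\label{sec:vector}

Suppose now that the seller knows $\E_F[\theta_i]=\mu_i\in(0,1)$ for each $i$. We replace $\mF$ throughout by the set $\mF_\mu$ of such distributions. Let $\phi_i$, $\psi_i$, $L_{0,i}$, $\pi_i^{\star}$ and $G_i$ be the objects of Section~\ref{sec:result} for service $i$ sold alone with mean $\mu_i$.

\begin{theorem}\label{thm:vector}
Let $u_i(q)=\sqrt q$ for all $i$, and suppose that the $\mu_i$ are not all equal. If $\sum_iL_{0,i}<L<\sum_i\pi_i^{\star}$, then there is a menu of two tariffs in $\mM_L$ whose guarantee over $\mF_\mu$ strictly exceeds that of every mechanism in $\mM_L$ that ignores the report.
\end{theorem}

\begin{proof}
The first two steps hold for all utilities in our model. Only the third uses the square root.

\medskip\noindent\emph{Step 1: the best guarantee without a report.} By Proposition~\ref{prop:value}, we can write $L=\sum_iL_i$ with $L_i\in(L_{0,i},\pi_i^{\star})$ and a common slope $G_i'(L_i)=\kappa\in(0,1)$. Let $b_i$ be the optimal parameter for service $i$ at cap $L_i$. Form $p_i$ with $b_i$, and let $x_i^{\star}\in(0,\bar x_i)$ solve $p_i(x_i^{\star})=\mu_i$. At $b_i$, the definition of the parameter and \eqref{eq:slope} give
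\[
\psi_i=L_i+\phi_i,\qquad\kappa\phi_i'+(1-\kappa)\psi_i'=0.
\]
The sum of the $K$ one-service tariffs guarantees $g^{\star}=L+\sum_i\phi_i(b_i)$. We show that no mechanism that ignores the report does better.

Consider the curves $\vartheta^0_i(a)=p_i(b_ia)$ and $\vartheta^1_i(a)=p_i(x_i^{\star}+b_ia)$. Along either curve, $V(a)=v(\vartheta^j(a))$ is bounded and nondecreasing, and (IC2) gives $V'\geq\dot\vartheta^j\cdot X$ almost everywhere. So \eqref{eq:mono} implies $\E[\dot\vartheta^j\cdot X-V]\leq-V(0)$ when $a=Z$. On the first curve, $V(0)\geq-L$. On the second, $V(0)=v(\mu)\geq0$ by (IR) for the point mass at $\mu$.

Now apply \eqref{eq:profit} and \eqref{eq:moments} service by service. The type $\vartheta^0(Z)$ has means $\mu_i-\phi_i'$ and yields expected profit at most $L+\sum_i(\phi_i-b_i\phi_i')$. The type $\vartheta^1(Z)$ has means $\mu_i-\psi_i'$ and yields at most $\sum_i(\psi_i-b_i\psi_i')$. Their mixture with weights $\kappa$ and $1-\kappa$ lies in $\mF_\mu$ and yields at most $g^{\star}$.

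\medskip\noindent\emph{Step 2: a second tariff.} For $\tilde b,d\in\R^K_{++}$ and $r\in(0,1)$, put $g=L+\sum_i\phi_i(\tilde b_i)$ and define, on $\R_+^K$,
\begin{align*}
P(x)&=g+\sum\nolimits_i\big(\E[D_i(x_i+\tilde b_iZ)]-\tilde b_i\mu_i\big),\\
A(x)&=r\Big(g+\sum\nolimits_iD_i(x_i)\Big)+(1-r)P(x),\\
R(x)&=\E[A(x+Zd)]-d\cdot\mu.
\end{align*}
Offer the two tariffs $P$ and $R$ for bundles $x\in\prod_i[0,\bar x_i]$, where $D_i=C_i$. We claim that every $F\in\mF_\mu$ yields profit at least $g$.

We have $P(0)=L$, and Lemma~\ref{lem:tariff}, applied to each service, proves the claim if $F$ selects $P$. Suppose that $F$ selects $R$, and let $x(\theta)$ be the bundle chosen. Then $\partial_iR(x(\theta))\geq\theta_i$, by the first-order condition if $x_i<\bar x_i$ and because $\partial_iR=1$ if $x_i=\bar x_i$. By \eqref{eq:exp}, $R-A=d\cdot(\nabla R-\mu)$. Evaluating at $x(\theta)$, we get
\[
0\leq\E_F[R-A]=r\,\E_F\Big[R-\sum\nolimits_iC_i-g\Big]+(1-r)\,\E_F[R-P].
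\]
The last term is nonpositive, since the buyer could have bought the same bundles under $P$. This proves the claim. The menu belongs to $\mM_L$ provided that
\begin{equation}\label{eq:two}
R(0)\leq L\quad\text{and}\quad R(x^{\star})\leq\mu\cdot x^{\star},
\end{equation}
because these conditions imply (Cap) and (IR), respectively.

Start from $\tilde b=b$ and $d=rb$. A variable that equals $rZ$ with probability $r$ and $rZ+Z'$ otherwise is exponential with mean one, as its Laplace transform shows. Hence $R=P$, and both conditions in \eqref{eq:two} hold with equality. By \eqref{eq:exp}, the gradients of $R(0)$ and $R(x^{\star})$ with respect to $d$ at this point have coordinates
\[
\alpha_i(r)=\E[p_i(rb_iZ)]-\mu_i,\qquad\omega_i(r)=\E[p_i(x_i^{\star}+rb_iZ)]-\mu_i>0.
\]

Suppose that $\alpha(r)$ and $\omega(r)$ are linearly independent for some $r$. Then a small change in $d$ makes both inequalities in \eqref{eq:two} strict. They remain strict after a small increase in $\tilde b_1$. Since $\phi_1'(b_1)>0$, this increase makes $g>g^{\star}$, as required.

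\medskip\noindent\emph{Step 3: linear independence.} With square-root utility, $m_i(x)=\min\{x/\bar x_i,1\}$. Drop the index $i$, and set $a=x^{\star}/b>0$ and $\gamma=e^{-(\bar x-x^{\star})/b}\in(0,1)$. Direct integration gives $p(x)=(x+b-be^{-(\bar x-x)/b})/\bar x$ for $x\leq\bar x$. Therefore
\begin{equation}\label{eq:mu}
\mu=\frac{a+1-\gamma}{a-\ln\gamma},\qquad\frac{\bar x}{b}\big[p(by)-\mu\big]=y-a+\gamma-\gamma e^{y-a}\quad\text{for }0\leq y\leq\bar x/b.
\end{equation}
Substitute $y=rZ$ and $y=a+rZ$, and take expectations. As $r\downarrow0$, the event $y>\bar x/b$ contributes an error that is $O(r^n)$ for every $n$. Up to such errors,
\[
\frac{\bar x}{b}\,\alpha(r)=r-a+\gamma-\frac{\gamma e^{-a}}{1-r},\qquad\frac{\bar x}{b}\,\omega(r)=\frac{r(1-r-\gamma)}{1-r}.
\]
Writing $z=1-r$, we obtain, again up to such errors,
\begin{equation}\label{eq:rational}
-\frac{r\,\alpha(r)}{\omega(r)}=z+a-1+\frac{\gamma\,(a-1+e^{-a})}{z-\gamma}.
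\end{equation}

If $\alpha(r)$ and $\omega(r)$ were linearly dependent for all $r$, the left side would be the same for all services. The rational functions on the right would then agree to every order at $z=1$, and so would coincide. Since $a-1+e^{-a}>0$, the pole of \eqref{eq:rational} determines $\gamma$, and its polynomial part determines $a$. By \eqref{eq:mu}, all the $\mu_i$ would be equal, contrary to assumption.
\end{proof}

\section{Conclusion}

When the seller knows only mean total demand, a cap on committed spend changes what she should charge but gives her no reason to elicit the demand distribution. A fee and one explicit markup schedule are robustly optimal for every cap. The first dollars of commitment are pure profit, later ones pay for reductions in the markup, and commitment beyond $\pi^{\star}$ adds nothing to the guarantee. The committed spend form is robustly optimal only if the cap is at least $\pi^{\star}$.

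Theorem~\ref{thm:vector} shows that more detailed knowledge of demand can make menus valuable. It establishes a strict gain for square-root utility, but it does not identify the optimal menu. Finding that menu, and determining whether finitely many contracts suffice, remain open.

\begin{thebibliography}{99}

\bibitem{bcw} Bergemann, D., F. Castro and G. Weintraub (2020): ``The Scope of Sequential Screening with Ex Post Participation Constraints,'' \emph{Journal of Economic Theory}, 188, 105055.

\bibitem{bd} Bergemann, D. and R. Deb (2025): ``Robust Pricing for Cloud Computing,'' Cowles Foundation Discussion Paper 2423.

\bibitem{bw} Bergemann, D. and M. C. Wang (2025): ``Optimal Pricing of Cloud Services: Committed Spend under Demand Uncertainty,'' arXiv:2502.08022.

\bibitem{brooksdu} Brooks, B. and S. Du (2021): ``Optimal Auction Design with Common Values: An Informationally Robust Approach,'' \emph{Econometrica}, 89, 1313--1360.

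\bibitem{moments} Carrasco, V., V. Farinha Luz, N. Kos, M. Messner, P. Monteiro and H. Moreira (2018): ``Optimal Selling Mechanisms under Moment Conditions,'' \emph{Journal of Economic Theory}, 177, 245--279.

\bibitem{curvature} Carrasco, V., V. Farinha Luz, P. Monteiro and H. Moreira (2019): ``Robust Mechanisms: The Curvature Case,'' \emph{Economic Theory}, 68, 203--222.

\bibitem{carroll} Carroll, G. (2017): ``Robustness and Separation in Multidimensional Screening,'' \emph{Econometrica}, 85, 453--488.

\bibitem{chezhong} Che, Y.-K. and W. Zhong (2025): ``Robustly Optimal Mechanisms for Selling Multiple Goods,'' \emph{Review of Economic Studies}, 92.

\bibitem{courtyli} Courty, P. and H. Li (2000): ``Sequential Screening,'' \emph{Review of Economic Studies}, 67, 697--717.

\bibitem{feller} Feller, W. (1941): ``On the Integral Equation of Renewal Theory,'' \emph{Annals of Mathematical Statistics}, 12, 243--267.

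\bibitem{hk} Hinnosaar, T. and K. Kawai (2020): ``Robust Pricing with Refunds,'' \emph{RAND Journal of Economics}, 51, 1014--1036.

\bibitem{ks} Kr\"ahmer, D. and R. Strausz (2015): ``Optimal Sales Contracts with Withdrawal Rights,'' \emph{Review of Economic Studies}, 82, 762--790.

\bibitem{sanguanmoo} Sanguanmoo, S. (2027): ``Robustness and Simple Contracts in Sequential Screening,'' arXiv:2612.50867.

\end{thebibliography}

\end{document}
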